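\documentclass[10pt,conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\newcommand{\R}{\mathbb{R}}
\def\E{{\mathbb E}}
\def\w{{\mathbf w}}
\def\g{{\mathbf g}}
\def\x{{\mathbf x}}
\def\y{{\mathbf y}}
\def\e{{\mathbf e}}
\def\C{{\mathcal C}}
\def\err{\operatorname{err}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}

\begin{document}

\title{Optimal Top-K Scheduling Is Hard to Approximate: Tight Limits on Adaptive Sparsification in SGD}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Top-K sparsification lowers the communication cost of distributed stochastic gradient descent (SGD), and Ruan et al.\ proposed to improve it by choosing a sparsity level for each round under a total budget. Their method, AdapTop-K, is derived from an error bound, which leaves open how close one can get to the best schedule for a given loss. This paper determines the approximability of that problem. Consider an $L$-smooth quadratic of dimension $d$ and condition number $\kappa$, with exact gradients. For stepsizes up to $1/(2L)$, a constant level needs at most $5d\kappa$ times the communication of the best schedule. First, we prove that achieving the factor $d^{1-\alpha}\kappa$ is NP-hard, for every $\alpha>0$, every stepsize up to $1/L$, and every $\kappa$ above an absolute constant. Second, with stochastic gradients and levels that react to the past, the same gap is PSPACE-hard. Finally, explicit examples show that AdapTop-K can lose the full factor $\Theta(d\kappa)$, both to vanilla Top-K and to a reordering of its own rounds.
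\end{abstract}

\section{Introduction}

When a model is trained over a network, sending the gradients can take longer than computing them. Top-K sparsification reduces this cost by sending only the $k$ entries of largest magnitude~\cite{stich}. The level $k$ need not stay fixed, so it is natural to ask how a communication budget should be divided among the rounds.

Ruan et al.~\cite{ruan} posed this as an optimization problem: choose $k_0,\ldots,k_{T-1}$ with $\sum_t k_t\le K$ to minimize the final loss. They observed that the gradients depend on the earlier levels, and turned to a surrogate objective. The result is AdapTop-K, which uses a high level at both ends of training and a low level in between. Two questions remain. How much better can the best schedule for a given loss be? How much of that gain can an efficient scheduler collect?

In this paper, we show that the gain can be of order $d\kappa$, and that collecting even a small part of it is NP-hard in general. This holds in a setting that favors the scheduler: there is one worker, the gradients are exact, and the loss is a strongly convex quadratic known in advance. Our contributions are the following.

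$\bullet$ We prove that it is NP-hard to distinguish two extremes. In the first, a reordering of the AdapTop-K schedule beats the budget guaranteed for vanilla Top-K in~\cite{ruan} by a factor $d^{1-\alpha}\kappa$. In the second, no schedule beats it by more than an absolute constant. So for stepsizes up to $1/(2L)$, vanilla Top-K has the best approximation ratio attainable in polynomial time, up to $d^{\alpha}$, unless $\mathrm{P}=\mathrm{NP}$.

$\bullet$ We prove that the same distinction is PSPACE-hard when the gradients are stochastic and each level may depend on the earlier gradients.

$\bullet$ We give unconditional examples in which AdapTop-K needs $\Omega(d\kappa)$ times more communication than vanilla Top-K. In further examples, every schedule with a bounded number of phases loses this factor to the optimum.

\section{Related Work}

Adaptive sparsification has been approached through tractable substitutes for the final loss. Han et al.~\cite{han} tune the level by online learning, and Khirirat et al.~\cite{khirirat} maximize the guaranteed progress per bit in each round. The closest optimality result is due to Sahu et al.~\cite{sahu}: for a fixed sequence of vectors, a hard threshold minimizes the total compression error under a total budget. In our problem the sequence depends on the schedule.

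Linear rates for greedy coordinate selection and biased compression are well known~\cite{nutini,ajalloeian,beznosikov}. There are also slow instances for particular greedy rules, such as steepest coordinate descent~\cite{raj} and matching pursuit~\cite{klusowski}. These results do not address the choice of a schedule.

Hardness is known for sparse regression~\cite{natarajan,foster}, for the growth of matrix products~\cite{tsitsiklis}, and for games against nature~\cite{papadimitriou}. A Top-K scheduler has much less freedom than the solver in those problems: it chooses only how many coordinates move, and every move decreases the loss. Our instances would all be easy if the coordinates could be chosen freely. We know of no earlier hardness result for sparsity schedules. Our reductions start from the gap theorems of H{\aa}stad~\cite{hastad} and Condon et al.~\cite{condon}. We also use the classical monotonicity of asynchronous iterations with a nonnegative matrix~\cite{bertsekas}.

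\section{System Model}

We study the recursion analyzed in~\cite{ruan},
\begin{equation}\label{eq:update}
\w_{t+1}=\w_t-\eta\,\C_{k_t}[\g_t],\qquad \g_t=\nabla F(\w_t)+\mathbf m_t,
\end{equation}
where $\w_t\in\R^d$, $\mathbf m_t$ is zero-mean noise, and $\C_k$ keeps the $k$ entries of largest magnitude. We call these coordinates \emph{selected}. Our results hold for every rule of breaking ties. Eq.~\eqref{eq:update} describes one worker and, without noise, any number of identical workers. Gradients are exact unless we say otherwise.

A \emph{schedule} is a sequence $k_0,\ldots,k_{T-1}\in\{0,\ldots,d\}$. Its \emph{cost} is $\sum_tk_t$, and its \emph{error} is
\[
\err=\frac{F(\w_T)-F^*}{F(\w_0)-F^*}.
\]
Up to this normalization, the design problem of~\cite{ruan} is
\begin{equation}\label{eq:design}
\min_{k_0,\ldots,k_{T-1}}\E[\err]\quad\text{s.t.}\quad\textstyle\sum_tk_t\le K.
\end{equation}
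For $0<\epsilon<1$, let $K^*$ be the least cost of a schedule, of any length, with error at most $\epsilon$.

AdapTop-K uses the levels $k_\pm=(1\pm\gamma)k$. The low level occupies an interval containing half of the rounds. We call a schedule \emph{balanced} if $T$ is even and each pair of rounds $(2t,2t+1)$ uses $k_-$ and $k_+$ in some order. A balanced schedule is thus a reordering of an AdapTop-K schedule.

\section{Proposed Lower Bounds}

We first identify the range in which $K^*$ can lie and state the hardness results. We then construct the instance behind them.

\subsection{Complexity Analysis}

\begin{assumption}\label{ass}(Quadratic Loss). The loss is $F(\w)=\frac12\w^\top A\w$ with $\mu I\preceq A\preceq LI$ and $\mu>0$. Moreover, $\w_0\ne0$ and $0<\eta\le1/L$.
\end{assumption}

Such losses satisfy the smoothness and Polyak-{\L}ojasiewicz assumptions of~\cite{ruan}. Put
\[
\kappa=\frac L\mu,\qquad K_0=\frac{d}{\eta\mu}\ln\frac1\epsilon .
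\]
Here $K_0$ is the budget that Theorem~1 of~\cite{ruan} guarantees for vanilla Top-K without noise.

\begin{lemma}\label{lem:range}(Range of the Optimal Budget). Under Assumption~\ref{ass}, every schedule of cost at least $K_0$ has error at most $\epsilon$. If $\eta\le1/(2L)$, then $K^*\ge K_0/(4d\kappa)$, and every constant level $k\ge1$ reaches error $\epsilon$ at cost at most $5d\kappa K^*$.
\end{lemma}
\begin{IEEEproof}
The standard descent estimate gives $F(\w_{t+1})\le F(\w_t)-\frac\eta2\|\C_{k_t}[\g_t]\|^2\le(1-\eta\mu k_t/d)F(\w_t)$, which proves the first claim. Write $\|\w\|_A^2=\w^\top A\w$. A step has $A$-norm at most $\eta L\|\w_t\|_A$, and a schedule of cost $K$ has at most $K$ nonempty rounds. Hence $\err\ge(1-\eta L)^{2K}\ge e^{-4\eta LK}$. Finally, $K_0+k\le4d\kappa K^*+d\le5d\kappa K^*$.
\end{IEEEproof}

We call the parameters \emph{admissible} if $L,\mu,\eta,\epsilon$ are positive rationals, $H$ and $k_-<k<k_+$ are positive integers, and
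\begin{equation}\label{eq:adm}
\eta\le1/L,\qquad\kappa\ge10^6,\qquad\epsilon\le(\eta\mu)^{40H}.
\end{equation}
The integer $H$ controls the size of the gap. The parameters may be constants, or polynomial-time computable functions of the input to the reduction with $k$ and $2^H$ polynomially bounded. We have not optimized the numerical constants.

\begin{theorem}\label{thm:np}(Hardness with Exact Gradients). For any admissible parameters, it is NP-hard to distinguish the following cases, given $A$ and $\w_0$ satisfying Assumption~\ref{ass}.

\emph{Yes:} some balanced schedule of cost at most $100K_0/(2^H\kappa)$ has error at most $\epsilon$.

\emph{No:} every schedule of cost at most $10^{-6}K_0$ has error at least $\epsilon^{2/3}/10$, which exceeds $\epsilon$.
\end{theorem}
\begin{IEEEproof}
The appendix contains this proof and those of the remaining results of this section.
\end{IEEEproof}

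The No case allows any number of rounds and any levels, including idle and dense rounds. It therefore also covers threshold rules and any other way of choosing $k_t$ from the gradients.

\begin{corollary}\label{cor:approx}(Inapproximability). Let $\kappa\ge10^6$ and $\eta\le1/L$. The following tasks are NP-hard.

(i) Approximating $K^*$ within a factor $d^{1-\alpha}\kappa$, for any fixed $\alpha\in(0,1)$. For constant $L,\mu,\eta$, this holds with $\epsilon\ge d^{-O(1)}$ and entries of $O(\log d)$ bits.

(ii) For constant $L,\mu,\eta$, approximating the value of \eqref{eq:design} within a factor $2^{d/3}$, or within a sufficiently small additive constant.

(iii) Finding a schedule of cost at most $10^{-6}K_0$ and error at most $\epsilon$, given a Yes instance of Theorem~\ref{thm:np}.
\end{corollary}

Part (i) matches Lemma~\ref{lem:range} up to $d^\alpha$. Part (iii) says that even the promise of a much better schedule does not let an efficient scheduler improve on $K_0$ by more than a constant.

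With noise, a scheduler can benefit from feedback. A \emph{policy} chooses $k_t$, possibly at random, from the instance and $\g_0,\ldots,\g_{t-1}$. We use noise consisting of independent fair signs, of a given magnitude, on a given set of coordinates. It is unbiased and has bounded variance, as required in~\cite{ruan}.

\begin{theorem}\label{thm:pspace}(Hardness with Stochastic Gradients). There are absolute constants $c,\epsilon_0>0$ such that, for any admissible parameters with $\epsilon\le\epsilon_0$, it is PSPACE-hard to distinguish the following cases.

\emph{Yes:} some policy always produces a balanced schedule of cost at most $100K_0/(2^H\kappa)$ and error at most $\epsilon$.

\emph{No:} every policy whose cost never exceeds $cK_0$ has $\E[\err]>\epsilon$.
\end{theorem}

\subsection{The Hard Instance}

The instance has two parts. \emph{Registers} record where the round boundaries fall, and so turn a schedule into a truth assignment. Each clause has a \emph{trap}, in which all coordinates but one start at their optimal values. A violated clause makes Top-K disturb one of these coordinates. The magnitude rule then forces the disturbance to spread over a large tree, where it decays slowly.

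We take $F=\frac L{100}\Phi$ and work with $\Phi$, whose stepsize is $\theta$. Put
\[
\theta=\frac{\eta L}{100},\qquad\tau=\frac{10^5}{\kappa},\qquad\rho=\theta\tau=10^3\eta\mu .
\]
Then $\theta\le10^{-2}$, $\tau\le10^{-1}$ and $\rho\le10^{-3}$.

\emph{The trap.} Take a rooted tree of depth $4H$. Vertices at depths $4,8,\ldots,4H-4$ have two children, and all other vertices of depth less than $4H$ have one. There are $D=4(2^H-1)$ non-root vertices. Let $G$ be the symmetric matrix with $-1$ on the edges, $9/10$ on the diagonal at the root, $9/4$ on the rest of the diagonal, and zeros elsewhere. A trap has variables $\x=(p,\y)$, where $\y$ is indexed by the tree and $q$ denotes its root entry. Define $B$ by
\begin{equation}\label{eq:trap}
\x^\top B\x=(p-q)^2+\tau\,\y^\top G\y .
\end{equation}
We also use $p$ and $q$ as names of coordinates. The trap starts at the unit vector $\e_p$, where the derivatives in $p$ and $q$ are $1$ and $-1$. The registers will break this tie. Let $P_S$ be the projection onto a set $S$ of coordinates.

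\begin{lemma}\label{lem:trap}(Forced Spreading). We have $\frac\tau{300}I\preceq B\preceq2.6I$. Let $\x^0=\e_p$ and $\x^{t+1}=\x^t-\theta P_{S_t}B\x^t$ for $t<T$. Suppose that

(a) $|(B\x^t)_i|\ge|(B\x^t)_{i'}|-\rho^{4H+1}$ whenever $i\in S_t$ and $i'\notin S_t$;

(b) if $p\in S_t$, then $q\in S_{t'}$ for some $t'\le t$.

\noindent Then
\[
\|\x^T\|\ge\rho^{4H+1}\exp\Big(-\frac{3\rho}D\sum_t|S_t|\Big).
\]
\end{lemma}

\emph{The registers.} Take a formula in conjunctive normal form (CNF) with variables $z_1,\ldots,z_n$, each marked \emph{chosen} or \emph{random}. Only Theorem~\ref{thm:pspace} uses random variables. Put $N=2k(n+1)$, repeat the list of clauses $N$ times, and let $m$ be the resulting number of clauses.

The instance has $N$ registers $a_1,\ldots,a_N$ and one trap $\x_j=(p_j,\y_j)$, with root entry $q_j$, for each clause $j$. Two further decoupled coordinates start at zero and have curvatures $L$ and $\mu$ in $F$, which makes these the exact extreme eigenvalues. They count in $d$ but never move, and we omit them from $\Phi$. Thus
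\begin{equation}\label{eq:dim}
\begin{gathered}
d=N+m(D+2)+2,\\
2m2^H\le d\le2mD\le8m2^H .
\end{gathered}
\end{equation}
Put
\[
\lambda=\frac\theta{2N},\qquad\omega=\frac{\lambda\epsilon}{10},\qquad Q=\frac d{\eta\mu\epsilon}.
\]
Register $a_i$ starts at $a_i^0=1+(N+1-i)\lambda$. For $1\le i\le n$, let $u_i$ be the register in position $2k(i-1)+k_-$, and let $v_i$ be the next one. Let $r=a_N$. For each random variable $z_i$, the derivative of $\Phi$ in $v_i$ receives noise $\pm\omega$ in every round.

A run \emph{encodes} an assignment as follows. A chosen variable $z_i$ is $1$ exactly when some partial sum $k_0+\cdots+k_t$ equals $2k(i-1)+k_-$. A random variable $z_i$ is $1$ exactly when the noise on $v_i$ is negative at its first selection. If $v_i$ is never selected, we use a fresh fair bit.

We will see that the first update of $v_i$ sets it to $b_i+\Delta_iz_i$. For a chosen variable, these constants are
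\[
b_i=v_i^0-\theta(v_i^0+\omega u_i^0),\qquad\Delta_i=\theta^2\omega(u_i^0+\omega v_i^0).
\]
For a random variable, $b_i=v_i^0-\theta(v_i^0+\omega)$ and $\Delta_i=2\theta\omega$. The first update of $r$ sets it to $r^+=(1-\theta-\theta\omega)r^0$.

\emph{The coupling.} Define the linear forms $Z_{ij}=(v_i-b_ip_j)/\Delta_i$ and
\[
\ell_j^0=-\frac{p_j}2+\sum_{z_i\in\text{clause }j}Z_{ij}+\sum_{\neg z_i\in\text{clause }j}(p_j-Z_{ij}).
\]
Write $\|\ell\|_1$ for the sum of the absolute coefficients of a form. Put $W=\lceil\max_j\|\ell_j^0\|_1\rceil$ and
\begin{equation}\label{eq:ell}
\ell_j=\ell_j^0+\frac{3W}{\theta\omega}\Big(p_j-\frac r{r^+}\Big).
\end{equation}
The last term penalizes a schedule that reaches the traps before the assignment is complete. It also protects the traps once they have been passed safely. With $1/\delta=\lceil2Q^{10}\sum_j\|\ell_j\|_1\rceil$, the loss is
\begin{equation}\label{eq:phi}
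\begin{aligned}
\Phi={}&\frac12\sum_{i=1}^Na_i^2+\omega\!\!\sum_{i\text{ chosen}}\!\!u_iv_i+\frac\omega2r^2\\
&+\frac12\sum_{j=1}^m\x_j^\top B\x_j+\delta\sum_{j=1}^mq_j\ell_j .
\end{aligned}
\end{equation}
The Hessian of the last sum, including $\delta$, has norm at most $Q^{-10}$. Lemma~\ref{lem:trap} therefore gives $\frac{100}\kappa I\preceq\nabla^2\Phi\preceq3I$, so Assumption~\ref{ass} holds. The instance is rational. It can be written down in time polynomial in the size of the formula, in $k$ and $2^H$, and in the bit lengths of the parameters.

Let $J$ be the least integer with $8(1-\theta)^{2J}\le\epsilon$. Then $J\le\theta^{-1}\ln(1/\epsilon)$, and by \eqref{eq:dim},
\begin{equation}\label{eq:K1}
K_1:=J(N+m)\le\frac{200m}{\eta L}\ln\frac1\epsilon\le\frac{100K_0}{2^H\kappa}.
\end{equation}
The next two lemmas hold for every realization of the noise.

\begin{lemma}\label{lem:yes}(Satisfying Schedules Are Fast). Suppose a run has $T=K_1/k$ rounds, with $k_{2t}+k_{2t+1}=2k$ for all $t<T/2$. If it encodes a satisfying assignment, then $\err\le\epsilon$.
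\end{lemma}

\begin{lemma}\label{lem:no}(Violating Schedules Are Slow). Let $\varphi>0$. Suppose a run has cost at most $10^{-5}\varphi K_0$ and encodes an assignment that violates at least $\varphi m$ clauses. Then $\err\ge\varphi\epsilon^{2/3}$.
\end{lemma}

\section{Evaluation}

We now compare AdapTop-K analytically with other schedules, using fixed formulas and no complexity assumption. We take $k=2$ and $\gamma=1/2$, so the two levels are $1$ and $3$. This is the value of $\gamma$ used in the experiments of~\cite{ruan}.

\begin{corollary}\label{cor:examples}(Largest Possible Separations). For any admissible parameters with these levels, the following instances exist.

(i) In dimension $d=\Theta(2^H)$, vanilla Top-2 reaches error $\epsilon$ at cost $O(K_0/(d\kappa))$. AdapTop-K needs cost $\Omega(K_0)$, for every horizon and every placement of its low interval.

(ii) For any fixed $s$, in dimension $d=\Theta_s(2^H)$, a balanced schedule reaches error $\epsilon$ at cost $O_s(K_0/(d\kappa))$. Every schedule that changes its level at most $s$ times needs cost $\Omega_s(K_0)$, whatever levels it uses.
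\end{corollary}
\begin{IEEEproof}
For (i), take $n=3$ and the single clause $\neg z_3$. Here $z_3=1$ exactly when a partial sum of the levels equals $9$. This never happens for Top-2, so Lemma~\ref{lem:yes} and \eqref{eq:K1} apply. AdapTop-K starts with some number of $3$'s, followed by at least $\lfloor T/2\rfloor$ ones. If $T\ge18$, a partial sum equals $9$, and Lemma~\ref{lem:no} applies with $\varphi=1$. If $T<18$, the argument of Lemma~\ref{lem:range} gives $\err\ge(1-3\theta)^{34}>\epsilon$.

For (ii), delete the idle rounds. The encoded assignment is determined by at most $s+1$ levels and phase lengths, each truncated at $N=4(n+1)$. At most $(N+1)^{2s+2}$ assignments arise. Choose $n=n(s)$ so that this is less than $2^n$, and take the $n$ unit clauses that specify a missing assignment. Lemma~\ref{lem:no} applies with $\varphi=1/n$. A balanced schedule encodes the missing assignment by starting its $i$th pair with $k_-$ exactly when $z_i=1$, so Lemma~\ref{lem:yes} applies to it.
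\end{IEEEproof}

By Lemma~\ref{lem:range}, both ratios have the largest possible order when $\eta\le1/(2L)$. Part (i) also shows that the comparison of upper bounds in Corollary~1 of~\cite{ruan} does not extend to the actual errors.

\section{Conclusion}

The best Top-K schedule can save a factor of order $d\kappa$ in communication, but approximating it within $d^{1-\alpha}\kappa$ is NP-hard, even for a known quadratic. With noise and feedback, the same gap is PSPACE-hard. Substantially better approximation guarantees therefore require further assumptions or a different update rule. Our instances use nearly tied gradient entries, and a larger gap requires a smaller target error. The cases of small condition number, randomly perturbed instances, and error compensation remain open.

\section{Appendix}

\subsection{Proof for Lemma~\ref{lem:trap}}

\emph{Spectrum.} Let $(c_0,c_1,c_2,c_3)=(0.7,\,0.8,\,0.99,\,1.2)$. For an edge from a vertex $v$ of depth $h$ to its child $v'$, use
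\[
2y_vy_{v'}\le c_{h\bmod4}\,y_v^2+y_{v'}^2/c_{h\bmod4}.
\]
After summing over the edges, the root has coefficient $0.7$. Every other vertex has coefficient at most one of
\[
\tfrac1{0.7}+0.8,\quad\tfrac1{0.8}+0.99,\quad\tfrac1{0.99}+1.2,\quad\tfrac1{1.2}+1.4,
\]
and all four are at most $2.24$. Hence $G\succeq I/100$. Row sums give $G\preceq6I$. Since $\|\x\|^2\le2(p-q)^2+3\|\y\|^2$, the bounds on $B$ follow.

\emph{Positivity.} The off-diagonal entries of $B$ are nonpositive, and $B_{ii}\le1.1$. Thus $\x^t\ge0$ entrywise, and a selected coordinate satisfies
\begin{equation}\label{eq:pos}
x_i^{t+1}\ge(1-\theta B_{ii})x_i^t\ge0.98\,x_i^t .
\end{equation}
If $q$ is never selected, then $x_p^T=1$ by (b), and we are done. Otherwise the state is $\e_p$ until the first round that selects $q$. After that round, $x_q=\theta$ and $x_p\ge1-\theta$.

\emph{Barriers.} For a vertex $v$, let $\chi^v$ equal $1$ at $v$, $1.3$ at its parent, and $1$ at its grandparent, as far as these exist. Set it to zero at all other vertices, and put $\chi^v_p=\chi^v_q$. We claim that
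\begin{equation}\label{eq:barrier}
(B\chi^v)_i\le0.95\,\tau\quad\text{for all }i .
\end{equation}
The first term of \eqref{eq:trap} contributes nothing, so it suffices to check $G$. The entry at $v$ is $0.9$ if $v$ is the root, and $2.25-1.3$ otherwise. The entry at the parent is $1.17-1$ if the parent is the root, and $2.925-2$ otherwise. The entry at the grandparent is at most $2.25-1.3$. All other entries are nonpositive. This proves \eqref{eq:barrier}.

Call a vertex $v$ of depth $h$ \emph{lit} at time $t$ if $\x^t\ge\rho^{h+1}\chi^v$. The root is lit at some time, since $\theta\ge\rho$.

\emph{Propagation.} Suppose $v$ is lit at time $t<T$ and its child $v'$ is not. We show that $v$ or $v'$ is lit at time $t+1$. Write $\beta=\rho^{h+1}$ and $\g=B\x^t$.

Outside the coordinate $v'$ we have $\chi^{v'}\le1.3\chi^v$. By \eqref{eq:pos}, at either of the times $t$ and $t+1$, the vertex $v'$ is therefore lit as soon as $x_{v'}\ge\rho\beta$. In particular, $x^t_{v'}<\rho\beta$. If $v'\in S_t$, then $x^{t+1}_{v'}\ge\theta\tau x_v^t\ge\rho\beta$, and $v'$ becomes lit.

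Suppose instead that $v'\notin S_t$. We have
\[
g_{v'}\le\tau(2.25\rho\beta-\beta)\le-0.99\,\tau\beta
\]
and $\rho^{4H+1}\le\rho\beta\le0.01\,\tau\beta$. By (a), every $i\in S_t$ satisfies $|g_i|\ge0.98\,\tau\beta$. Such a coordinate decreases only if $g_i>0$. In that case, $\x^t-\beta\chi^v\ge0$ and \eqref{eq:barrier} give
\[
\begin{aligned}
g_i&\le B_{ii}(x_i^t-\beta\chi^v_i)+0.95\,\tau\beta\\
&\le1.1\,(x_i^t-\beta\chi^v_i)+0.97\,g_i .
\end{aligned}
\]
Hence $x_i^t-\beta\chi_i^v\ge\theta g_i$, that is, $x_i^{t+1}\ge\beta\chi^v_i$. So $v$ stays lit.

\emph{Decay.} If some vertex is lit at time $T$, then $\|\x^T\|\ge\rho^{4H+1}$. Otherwise, induction on the depth shows that every vertex is lit at some time. Some non-root vertex is selected at most $D^{-1}\sum_t|S_t|$ times. Its value is at least $\rho^{4H+1}$ when it is lit. By \eqref{eq:pos}, each later selection multiplies it by at least $1-2.25\rho\ge e^{-3\rho}$. This proves the lemma.

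\subsection{Estimates Shared by Lemmas~\ref{lem:yes} and~\ref{lem:no}}

Both lemmas concern runs of cost at most $K_0$. The number $Q$ is at least each of $K_0$, $d$, $\kappa$, $1/\epsilon$ and $1/\omega$. Below, a \emph{derivative} is an entry of $\nabla\Phi$, including its noise.

\emph{Size of the coupling.} If $0\prec M\preceq3I$, then for every $S$,
\begin{equation}\label{eq:nonexp}
\|\w-\theta P_SM\w\|_M^2\le\|\w\|_M^2-\theta\|P_SM\w\|^2 .
\end{equation}
Take $M=\nabla^2\Phi$. The noise adds at most $1$ to $\|\w_t\|_M$ in each nonempty round, and $\|\w_0\|_M\le4\sqrt d$. Hence $\|\w_t\|\le\sqrt\kappa(4\sqrt d+Q)/10\le Q^2$. Throughout the run, therefore,
\begin{equation}\label{eq:small}
\Big\|\nabla\Big(\delta\sum_jq_j\ell_j\Big)\Big\|\le Q^{-8}\le\omega .
\end{equation}
In particular $|\delta\ell_j|\le\omega$. When $\y_j=0$, the derivatives in trap $j$ are
\begin{equation}\label{eq:tie}
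p_j\ \text{ at }p_j,\qquad-p_j+\delta\ell_j\ \text{ at }q_j,\qquad0\ \text{ elsewhere}.
\end{equation}

\emph{Order of the registers.} The \emph{nominal value} of $a_i$ after $s$ selections is $(1-\theta)^sa_i^0$. While all $q_j$ are zero and all $|a_i|\le2$, the derivative in $a_i$ is within $2\omega$ of $a_i$. An update turns a deviation $e$ from the nominal value into one of size at most $(1-\theta)|e|+2\theta\omega$. By induction, as long as all updates are made with every $q_j=0$, each register is within $2\omega$ of its nominal value. Its derivative, apart from the coupling term, is within $4\omega$ of that value. Note also that
\begin{equation}\label{eq:drop}
(1-\theta)a_i^0\le(1-\theta)(1+\theta/2)\le1-\lambda .
\end{equation}

Let $R=(1-\theta)^s\ge\epsilon$, so that $\lambda R\ge10\omega$. Suppose no $q_j$ has yet moved and every trap equals $R\e_p$. Suppose also that $a_1,\ldots,a_i$ have been selected $s+1$ times, and the other registers $s$ times. The nominal values of $a_{i+1},\ldots,a_N$ decrease in steps of $\lambda R$ and are at least $R+\lambda R$. By \eqref{eq:tie} and \eqref{eq:drop}, all other derivatives have magnitude at most $R+\omega$. We obtain the following \emph{ordering property}: the $N-i$ largest derivatives in magnitude are those of $a_{i+1},\ldots,a_N$, in this order.

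\emph{The first pass.} Taking $s=0$ shows that every run begins by selecting $a_1,\ldots,a_N$ in order. Nothing else is selected before the round $t^*$ that first selects $r$. For a chosen variable, $z_i=1$ thus means that $u_i$ is updated in an earlier round than $v_i$. Substitution in \eqref{eq:phi} shows that the first update of $v_i$ gives $b_i+\Delta_iz_i$, for both kinds of variable. So when each register has been selected exactly once and $p_j=1$,
\begin{equation}\label{eq:read}
\ell_j=\#\{\text{true literals of clause }j\}-\tfrac12 .
\end{equation}

\subsection{Proof for Lemma~\ref{lem:yes}}

We show that the run consists of $J$ passes. Each pass selects all the registers in order, then every $p_j$ once, and nothing else.

Suppose $s<J$ passes are complete, and put $R=(1-\theta)^s\ge\epsilon$. Every trap equals $R\e_p$. Since $2k$ divides $N$, the ordering property shows that the next $N/k$ rounds select exactly the registers.

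At this point $\ell_j>0$ for every $j$. For $s=0$, this follows from \eqref{eq:read}. For $s\ge1$, all coordinates have magnitude at most $2R$, so $|\ell_j^0|\le2WR$. Moreover,
\[
r/r^+=(1-\theta-\theta\omega)^s\le(1-\theta\omega)R,
\]
so \eqref{eq:ell} gives $\ell_j\ge WR$.

Consider the next $m/k$ rounds. A coordinate $p_j$ that has not yet been selected in this pass has derivative exactly $R$. We check that every other derivative is smaller in magnitude. The corresponding $q_j$ has magnitude $R-\delta\ell_j<R$, because $\ell_j$ has not changed. In a trap whose $p_j$ has been selected, the magnitudes are at most $(1-\theta)R+\omega<R$. For the registers they are at most $(1-\lambda)R+4\omega<R$. Since $2k$ divides $m$, these rounds select each $p_j$ once and nothing else. This completes the induction.

After $J$ passes, put $R=(1-\theta)^J$, which is still at least $\epsilon$. All $\y_j$ vanish, and the other $N+m$ coordinates have magnitude at most $2R$. Thus $\Phi(\w_T)\le4R^2(N+m)$. Since $\Phi(\w_0)\ge(N+m)/2$, we get $\err\le8R^2\le\epsilon$.

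\subsection{Proof for Lemma~\ref{lem:no}}

Fix a violated clause $j$, and let $S_t$ be the set of coordinates of its trap selected in round $t$.

\emph{Condition (b).} There is nothing to prove if neither $p_j$ nor $q_j$ is ever selected. Otherwise, let $t\ge t^*$ be the first round that selects one of them. Until then the trap equals $\e_p$. We claim that $\ell_j<0$ at the start of round $t$.

If $t=t^*$, then $r/r^+\ge1+\theta$ and $|\ell_j^0|\le2W$, so the claim follows from \eqref{eq:ell}.

If $t>t^*$, no register has been selected twice before round $t$. Indeed, at the first repeated selection, its derivative would have magnitude at most $1-\lambda+5\omega<1$, by \eqref{eq:small} and \eqref{eq:drop}. That round would then select $p_j$ as well. So \eqref{eq:read} applies and gives $\ell_j=-1/2$.

By \eqref{eq:tie}, the derivative in $q_j$ is strictly larger in magnitude than that in $p_j$. Hence $q_j\in S_t$, which is condition (b) of Lemma~\ref{lem:trap}.

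\emph{Condition (a).} Let $\x^t$ be the sequence of Lemma~\ref{lem:trap} driven by these sets $S_t$, and let $\x_j^t$ be the actual state of the trap. The two recursions differ only by the coupling term. By \eqref{eq:nonexp} with $M=B$ and by \eqref{eq:small}, each nonempty round increases $\|\x_j^t-\x^t\|_B$ by at most $Q^{-8}$. Therefore
\[
\|\x_j^t-\x^t\|\le\sqrt\kappa\,Q^{-7}\le Q^{-6}.
\]
Each actual derivative in the trap differs from the corresponding entry of $B\x^t$ by at most $3Q^{-6}+Q^{-8}\le\epsilon/2$. Since $\epsilon\le\rho^{4H+1}$, the Top-K rule implies (a).

\emph{Counting.} Let $K$ be the cost of the run. At least $\varphi m/2$ of the violated traps receive at most $2K/(\varphi m)$ selections each. For these traps, \eqref{eq:dim} gives
\[
\frac{3\rho}D\sum_t|S_t|\le\frac{12\rho K}{\varphi d}\le0.12\ln\frac1\epsilon .
\]
By \eqref{eq:adm}, $\rho^{4H+1}\ge(\eta\mu)^{5H}\ge\epsilon^{1/8}$. Lemma~\ref{lem:trap} now yields $\|\x_j^T\|\ge\epsilon^{1/4}-Q^{-6}\ge\epsilon^{1/4}/2$. Consequently,
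\[
\Phi(\w_T)\ge\frac{50}\kappa\cdot\frac{\varphi m}2\cdot\frac{\sqrt\epsilon}4 .
\]
Finally, $\Phi(\w_0)\le2m$ and $1/\kappa\ge\eta\mu\ge\epsilon^{1/40}$, so $\err\ge\varphi\epsilon^{2/3}$.

\subsection{Proofs for Theorem~\ref{thm:np} and Corollary~\ref{cor:approx}}

By~\cite{hastad}, it is NP-hard to distinguish satisfiable 3-CNF formulas from those in which every assignment violates at least a tenth of the clauses. Apply the construction with all variables chosen, so that there is no noise.

Any assignment is encoded by a balanced schedule whose $i$th pair starts with $k_-$ if $z_i=1$, and with $k_+$ otherwise. Lemma~\ref{lem:yes} and \eqref{eq:K1} give the Yes case. Lemma~\ref{lem:no} with $\varphi=1/10$ gives the No case. This proves Theorem~\ref{thm:np}.

For part (i) of the corollary, take $k=2$, $\gamma=1/2$, the least $H$ with $2^{\alpha H}\ge10^9m$, and $\epsilon=(\eta\mu)^{40H}$. Then $2^H$ is polynomial in $m$. By \eqref{eq:dim}, the values of $K^*$ in the two cases differ by a factor greater than
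\[
10^{-8}\,2^H\kappa\ge d^{1-\alpha}\kappa .
\]
If $L,\mu,\eta$ are constant, then $1/\epsilon$, $Q$, $W$ and $1/\delta$ are polynomial in $d$. So are the numerators and denominators of all entries.

For (ii), take $H=7$, $K=K_1\le10^{-6}K_0$ and $T=K/k$. The value of \eqref{eq:design} is either at most $\epsilon$ or at least $\epsilon^{2/3}/10$. The choice $\epsilon=(\eta\mu)^{280}$ gives the additive gap. Since $d$ does not depend on $\epsilon$, we may also take $\epsilon=2^{-d}(\eta\mu)^{280}$, which gives the multiplicative gap.

For (iii), Lemma~\ref{lem:no} shows that such a schedule encodes an assignment violating less than a tenth of the clauses. This assignment can be read from the partial sums and checked, which distinguishes the two cases of~\cite{hastad}.

\subsection{Proof for Theorem~\ref{thm:pspace}}

Consider a CNF formula whose variables are set in order. Random variables are set by fair coins, and chosen variables by a player who sees all earlier values. There is a constant $\varphi_0>0$ for which it is PSPACE-hard to distinguish the following cases: some strategy always satisfies every clause, or every strategy violates an expected fraction at least $\varphi_0$ of the clauses. This is the characterization of PSPACE by probabilistically checkable debates with a random player~\cite{condon}, written with one clause for each random string and rejecting view of the verifier. Apply our construction to such a formula.

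In the first case, the policy plays the winning strategy through the order of the levels in each pair of rounds. Variable $z_i$ is fixed during the $i$th pair, and a random $z_i$ can be read from the derivative in $v_i$. The policy therefore knows all earlier variables when it needs them, and Lemma~\ref{lem:yes} applies to every outcome.

In the second case, take any policy of cost at most $cK_0$, where $c=10^{-5}\varphi_0/2$. By the ordering property, the round that first selects $v_i$ is determined by the levels, and each level is fixed before the noise of its round is drawn. We may thus generate the run as follows. Draw the random variables $z_i$ in advance, use each for the noise on $v_i$ at its first selection, and draw all other noise independently.

Condition on this other noise and on the policy's own randomness. A chosen variable $z_i$ is determined once the level of the round that reaches $u_i$ is fixed, or the run ends. At that moment no $v_{i'}$ with $i'>i$ has been selected. So $z_i$ depends only on earlier random variables, and the policy defines a strategy.

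The expected fraction of violated clauses is therefore at least $\varphi_0$. With probability at least $\varphi_0/2$, this fraction is at least $\varphi_0/2$. Lemma~\ref{lem:no} gives
\[
\E[\err]\ge(\varphi_0/2)^2\epsilon^{2/3},
\]
which exceeds $\epsilon$ whenever $\epsilon\le\epsilon_0:=(\varphi_0/3)^6$.

\end{document}
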